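\documentclass[pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\II}{\mathit{II}}
\newcommand{\Ie}{I_{\text{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Spontaneous spiking and the sign of integrated information\\ in ensembles with arbitrary burst patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spiking-bursting model of neuron-astrocyte ensembles, spontaneous spiking turns the ``whole minus sum'' integrated information positive, while a large system size turns it negative. We ask which of these effects survives when system-wide bursts are replaced by an arbitrary stationary burst pattern, with independent spontaneous spikes of probability $P$. The first effect is universal: in every finite ensemble, the effective information of a bipartition either vanishes for all $P$ or is positive for all $P$ close to one. The second depends on the range of correlations. On a cube of $L^d$ lattice sites and at fixed $P$ close to one, long-range order of the bursts makes integrated information negative for large $L$. If the bursts have an exponentially short range of dependence and lagged correlations between neighbors, it is positive at every size and of order $(1-P)^2L^{d-1}$. For bursts that follow the kinetic Ising model in its symmetric state, these two regimes meet at the critical temperature.
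\end{abstract}

\maketitle

\section{Introduction}

Integrated information ($\II$) is meant to measure how far a system is from being a collection of separate parts \cite{tononi}. Its ``whole minus sum'' version \cite{barrett} compares the predictability of the system with that of two complementary subsystems, and it can have either sign. Negative values are attributed to redundancy, and positive values to synergy and transfer between the parts \cite{phiid}. The sign is hard to determine in a large system, because positivity is a statement about exponentially many bipartitions. The effect of measurement noise on $\II$ has been studied numerically for coupled oscillators, where a rapid decline was found \cite{farah}. The large-size limit has been treated in the mean-field approximation for other measures of integration \cite{aguilera}.

Astrocytes modulate synapses slowly and can drive neurons into coordinated bursts. Kanakov \emph{et al.}\ \cite{source} described this by the spiking-bursting process, in which time-correlated system-wide bursts are superimposed on time-uncorrelated spontaneous spikes. They found two effects. First, $\II$ is negative without spiking and becomes positive when spiking is strong enough. Second, at a fixed spiking probability $\II$ is negative once the system is large. They speculated that richer astrocyte-induced patterns could remove this limit on size. The threshold for positivity was analyzed further in \cite{followup}, where spatially patterned bursts are named as a possible extension, and bidirectional neuron-astrocyte coupling was simulated in \cite{abrego}. The analytical results of \cite{source,followup} rest on a closed formula that holds when all neurons burst together.

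Here we ask which of the two effects is due to spiking itself, and which to the special form of the bursts. We keep the spikes independent, with a common probability $P$, and let the bursts be any stationary process. We prove that in a finite ensemble strong enough spiking always makes $\II$ nonnegative, and makes it positive unless some bipartition has zero effective information at every $P$ (Theorem~\ref{th1}). If lagged correlations do not decay across the ensemble, then in the range $P\ge1/e$ positive $\II$ requires $1-P$ to be at most of order $1/N$, apart from an exceptional set of bounded length on the logarithmic scale (Theorem~\ref{th2}). On a lattice with short-ranged bursts and lagged correlations between neighbors, one threshold in $P$ serves all sizes, and $\II$ grows like the cross-section of the system (Theorem~\ref{th3}). This confirms the speculation of \cite{source} for that class of stochastic patterns.

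Several of our tools have precedents. Expansions of information in powers of a small event rate are standard in neural coding \cite{panzeri}. Our averaging over noise levels is related to Montanari's lemma on sparse observations \cite{montanari}, and our exchange of two replicas on a cluster adapts van den Berg's disagreement argument \cite{vdb}. Decay of conditional mutual information in noisy high-temperature Gibbs states was proved by cluster expansion in \cite{zhang}. An upper bound of area type is known for equal-time mutual information in thermal states \cite{wolf}. Effective information is a difference of mutual informations, so such upper bounds do not determine its sign.

\section{Methods and Model}

The ensemble has $N\ge2$ neurons. The action of astrocytes is represented by a stationary \emph{burst process} $u(t)\in\{0,1\}^N$, where $u_i(t)=1$ means that neuron $i$ bursts in time window $t$. We assume only that no neuron bursts with probability one. Each neuron also spikes spontaneously in each window with probability $P\in(0,1)$. These spikes are independent of one another and of $u$. The observed bit $\xi_i(t)$ equals 1 if there is a burst or a spike, and 0 otherwise. We write
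\begin{equation}
r=1-P,\qquad \gamma=-\ln P .
\end{equation}
Both are small when spiking is strong, and $\gamma/2\le r\le\gamma$ for $\gamma\le1$.

Fix a lag $\tau>0$ and put $x=\xi(t)$, $y=\xi(t+\tau)$. The lagged covariances of the bursts are
\begin{equation}
c_{ij}=\Cov\bigl(u_i(t),u_j(t+\tau)\bigr),\qquad |c_{ij}|\le\tfrac14 .
\end{equation}
The model of \cite{source} with equal independent spike probabilities is the case $u_1=\dots=u_N$. There $c_{ij}=p_b(1-p_b)\phi$, where $p_b$ is the burst probability and $\phi$ is the time correlation coefficient.

Entropy $H$ and mutual information $I$ are measured in nats. Following \cite{barrett,source}, the effective information of a bipartition of the neurons into nonempty sets $A$ and $B$ is
\begin{equation}\label{Ieff}
\Ie(AB)=I(x;y)-I(x_A;y_A)-I(x_B;y_B).
\end{equation}
Then $\II$ is the value of $\Ie$ at a minimum information bipartition, meaning any minimizer of
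\begin{equation}\label{norm}
\Ie(AB)\big/\min\{H(x_A),H(x_B)\}.
\end{equation}
The denominators are positive. Thus $\II>0$ exactly when all bipartitions have $\Ie>0$, and $\II<0$ exactly when some bipartition has $\Ie<0$.

In a \emph{lattice} model the neurons occupy $\mathbb{Z}^d$, and the law of $(u(t),u(t+\tau))$ is translation invariant, so that $c_{ij}=c(j-i)$. The system is a cube of $N=L^d$ sites. We call the bursts \emph{long-range ordered} if
\begin{equation}\label{lro}
\liminf_{L\to\infty}N^{-2}\sum_{i,j}c_{ij}^2>0 .
\end{equation}

We call them \emph{short-ranged} if $(u(t),u(t+\tau))$ is a finitary factor of an i.i.d.\ field with exponential tails \cite{vdbs,spinka}. This means that it is a translation-equivariant function of independent, identically distributed variables $(\omega_v)_{v\in\mathbb{Z}^d}$ with the following property. Let $Q(v,n)$ be the ball of radius $n$ around $v$ in the lattice distance $|\cdot|$. Let $R_v$ be the least $n$ for which the restriction of $\omega$ to $Q(v,n)$ determines $u_v(t)$ and $u_v(t+\tau)$. Then
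\begin{equation}\label{tail}
\Pr(R_v\ge n)\le C_0e^{-\alpha n}
\end{equation}
for some $C_0,\alpha>0$. We write $Q_v=Q(v,R_v)$. Changing $\omega$ outside $Q_v$ changes neither $R_v$ nor the burst values at $v$. No smallness of the correlation length $1/\alpha$ is required.

It is convenient to record silences instead of spikes. We index the bits of $x$ and $y$ by $a=(i,0)$ and $a=(i,1)$. Let $\sigma_a$ indicate the absence of a burst and $\eta_a$ the absence of a spike. The indicator of silence is
\begin{equation}
z_a=\sigma_a\eta_a,\qquad \Pr(\eta_a=1)=r,
\end{equation}
and it is the complement of the observed bit. For a set $S$ of bits we put $m_S=\E\prod_{a\in S}\sigma_a$.

Mutual information is the sum, over pairs of outcomes, of
\[
\psi(p,q)=p\ln(p/q)-p+q\ge0,
\]
where $p$ is the joint probability, $q$ is the product of the marginals, and $\psi(0,0)=0$. The function $\psi$ is homogeneous of degree one. Taylor's formula and the inequality $\ln s\le s-1$ give, for $q>0$,
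\begin{equation}\label{psi}
\frac{(p-q)^2}{2\max(p,q)}\le\psi(p,q)\le\frac{(p-q)^2}{q}.
\end{equation}

\section{Results}

We first state the three results, then prove them, and finally apply them to a lattice of interacting astrocytes.

\begin{theorem}\label{th1}
Fix a burst process on finitely many neurons. For each bipartition, either $\Ie(AB)=0$ for all $P$, or $\Ie(AB)>0$ for all $P$ sufficiently close to $1$. The latter holds whenever $u_A(t)$ and $u_B(t+\tau)$ are dependent, or $u_B(t)$ and $u_A(t+\tau)$ are dependent.

Hence $\II\ge0$ for all $P$ close to $1$, with strict inequality unless $\Ie$ vanishes identically for some bipartition.
\end{theorem}

The threshold in Theorem~\ref{th1} depends on the process. When correlations extend over the whole ensemble, the relevant parameter is $P^N=e^{-N\gamma}$, the probability denoted by $s_1$ in \cite{source}.

\begin{theorem}\label{th2}
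For every $\delta>0$ there are constants $\kappa_0(\delta)>0$ and $C(\delta)<\infty$ such that the following holds for every $N$ and every burst process.

(a) If $\sum_{i\in A,j\in B}(c_{ij}^2+c_{ji}^2)\ge\delta|A||B|$ for all bipartitions, then $\II>0$ for $\gamma\le\kappa_0(\delta)/N$.

(b) If $\sum_{i,j}c_{ij}^2\ge\delta N^2$, then $\II<0$ for all $\gamma\in[1/N,1]$ outside a set $\mathcal E$ with $\int_{\mathcal E}d\gamma/\gamma\le C(\delta)$.
\end{theorem}

The interval in (b) has logarithmic length $\ln N$, so the exceptional fraction of it tends to zero.

\begin{theorem}\label{th3}
Consider a lattice model.

(a) Suppose the bursts are short-ranged and $c(e)\ne0$ for each coordinate unit vector $e$. Then there are $P_0<1$ and $C_1,C_2>0$ such that
\begin{equation}\label{area}
C_1(1-P)^2L^{d-1}\le\II\le C_2(1-P)^2L^{d-1}
\end{equation}
for all $P\in(P_0,1)$ and all $L\ge2$.

(b) Suppose the bursts are long-range ordered. Then there is $P_0<1$ such that, for each $P\in(P_0,1)$, $\II<0$ for all sufficiently large $L$.
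\end{theorem}

We start with finite ensembles. The main point is that, under strong spiking, conditioning cannot reduce the leading term of a mutual information, at whatever order that term appears.

\begin{lemma}\label{lem1}
Let $S,T,\Lambda$ be disjoint finite sets of bits, with $\sigma_S$ and $\sigma_T$ dependent. There are an integer $k$ and a constant $b>0$ such that, as $r\to0$,
\begin{align*}
I(z_S;z_T)&=(b+o(1))r^k,\\
I(z_S;z_T|z_\Lambda)&\ge(b+o(1))r^k.
\end{align*}
\end{lemma}

\begin{proof}
Moments determine the law of a binary vector. Hence $m_{S'\cup T'}\ne m_{S'}m_{T'}$ for some $S'\subset S$ and $T'\subset T$. Let $k$ be the least value of $|S'|+|T'|$ for which this happens, and put
\[
b=\sum_{|S'|+|T'|=k}\psi(m_{S'\cup T'},m_{S'}m_{T'})>0 .
\]
Consider the outcome in which the silent bits of $S$ and $T$ are exactly $S'$ and $T'$, and let $j=|S'|+|T'|$. By inclusion--exclusion its probability is
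\[
p=\sum_{\substack{S'\subset S''\subset S\\ T'\subset T''\subset T}}(-1)^{|S''|+|T''|-j}\,r^{|S''|+|T''|}\,m_{S''\cup T''}.
\]
The product $q$ of the marginals is the same sum with $m_{S''}m_{T''}$ in place of $m_{S''\cup T''}$. Therefore $p-q=O(r^k)$ and
\begin{equation}\label{cells}
r^{-j}p\to m_{S'\cup T'},\qquad r^{-j}q\to m_{S'}m_{T'}.
\end{equation}
If $m_{S'}m_{T'}=0$, then $p=q=0$. Otherwise $\psi(p,q)$ is $O(r^{2k-j})$ for $j<k$ by \eqref{psi}, and $O(r^j)$ for $j>k$ by homogeneity. The outcomes with $j=k$ contribute $(b+o(1))r^k$. This proves the first claim.

The event $z_\Lambda=0$ has probability tending to 1. Conditioning on it reweights the law of $\sigma$ by $\prod_{a\in\Lambda}(1-r\sigma_a)=1+O(r)$ and does not affect $\eta_S,\eta_T$. So \eqref{cells} also holds conditionally. Keeping only this event and the outcomes with $j=k$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
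The chain rule gives
\begin{multline*}
I(x;y)=I(x_A;y_A)+I(x_A;y_B|y_A)\\
+I(x_B;y_B|x_A)+I(x_B;y_A|x_A,y_B).
\end{multline*}
Expanding $I(x;y_B)$ in two orders shows that the third term equals $I(x_B;y_B)+I(x_A;y_B|x_B)-I(x_A;y_B)$. Thus
\begin{multline}\label{id1}
\Ie(AB)=I(x_A;y_B|y_A)+I(x_A;y_B|x_B)\\
+I(x_B;y_A|x_A,y_B)-I(x_A;y_B).
\end{multline}
The only subtracted term is accompanied by two conditioned versions of itself. If $u_A(t)$ and $u_B(t+\tau)$ are dependent, Lemma~\ref{lem1} gives $\Ie\ge(b+o(1))r^k$, which is positive for small $r$. The same applies with $A$ and $B$ exchanged.

If they are independent, then $I(x_A;y_B)=0$ for all $r$, and $\Ie$ is a sum of three nonnegative terms. Each term vanishes exactly when a conditional independence holds. This is a finite system of polynomial equations in $r$, since all probabilities are polynomials in $r$. So $\Ie$ vanishes either for all $r$ or for finitely many. The statement about $\II$ follows because there are finitely many bipartitions.
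\end{proof}

For estimates uniform in $N$ we reduce $\Ie$ to pairs of bits. Writing \eqref{Ieff} in terms of entropies and regrouping gives
\begin{equation}\label{id2}
\Ie=I(x_A,y_A;x_B,y_B)-I(x_A;x_B)-I(y_A;y_B).
\end{equation}
For disjoint ordered sets $S,T$, the chain rule expresses $I(z_S;z_T)$ as $\sum_{a\in S,b\in T}I(z_a;z_b|z_{\Lambda_{ab}})$. Here $\Lambda_{ab}$ consists of the predecessors of $a$ in $S$ and of $b$ in $T$. Define
\begin{align*}
w_{ab}&=\psi(m_{ab},m_am_b),\\
\varepsilon_{ab}&=\sup_\Lambda\bigl|r^{-2}I(z_a;z_b|z_\Lambda)-w_{ab}\bigr|,
\end{align*}
where $\Lambda$ runs over finite sets of bits not containing $a,b$. The equal-time weights $w_{ab}$ cancel in \eqref{id2}, which leaves
\begin{equation}\label{pairs}
\bigl|r^{-2}\Ie(AB)-W(AB)\bigr|\le2\sum_{a,b}\varepsilon_{ab}.
\end{equation}
The sum is over the $2|A|$ bits $a$ of $A$ and the $2|B|$ bits $b$ of $B$, and
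\begin{align}
W(AB)&=\sum_{i\in A,\,j\in B}\bigl(w_{(i,0)(j,1)}+w_{(j,0)(i,1)}\bigr)\notag\\
&\ge\frac12\sum_{i\in A,\,j\in B}(c_{ij}^2+c_{ji}^2)\label{W}
\end{align}
by \eqref{psi}. The next lemma gives two ways to bound the errors.

\begin{lemma}\label{lem2}
Let $r\le1/2$ and $a,b\notin\Lambda$.

(i) We have $w_{ab}\le|\Cov(\sigma_a,\sigma_b)|^{1/2}$ and
\[
r^{-2}I(z_a;z_b|z_\Lambda)\le3\bigl(\E|\Cov(\sigma_a,\sigma_b|z_\Lambda)|\bigr)^{1/2}.
\]

(ii) For each $\varepsilon>0$ there is $\theta>0$, depending only on $\varepsilon$, with the following property. Suppose $r\le\theta$, and suppose there are independent random variables $\tilde\sigma,\tilde z$ such that $((\sigma_a,\sigma_b),z_\Lambda)=(\tilde\sigma,\tilde z)$ with probability at least $1-\theta$. Then $|r^{-2}I(z_a;z_b|z_\Lambda)-w_{ab}|\le\varepsilon$.
\end{lemma}

\begin{proof}
For an arbitrary law $\pi$ of $(\sigma_a,\sigma_b)$, with covariance $c$, put $g_r(\pi)=r^{-2}I(z_a;z_b)$ and $g_0(\pi)=\psi(m_{ab},m_am_b)$. Both vanish if $m_am_b=0$. Otherwise the outcome $(1,1)$ of $(z_a,z_b)$ contributes exactly $g_0$ to $g_r$. For the other three outcomes $|p-q|=r^2|c|$, while $q$ is at least $rm_a/2$, $rm_b/2$ and $1/4$ respectively. Since $|c|\le\min(m_a,m_b,1/4)$, \eqref{psi} gives
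\begin{equation}\label{gr}
0\le g_r-g_0\le5r|c| .
\end{equation}
If $c\le0$, then $g_0\le|c|$. If $c>0$, we use $\psi(p,q)\le\psi(p,q)+\psi(q,p)=(p-q)\ln(p/q)$ and $m_am_b\ge m_{ab}^2$. These give $g_0\le c\ln(1/m_{ab})\le c\ln(1/c)$. In both cases $g_0\le|c|^{1/2}$, and so $g_r\le3|c|^{1/2}$. The first bound also shows that $g_0$ is continuous where $m_am_b=0$. Hence $g_0$ is uniformly continuous on the simplex of laws.

Now let $\pi$ be the actual law of $(\sigma_a,\sigma_b)$, and $\pi_\Lambda$ its conditional law given $z_\Lambda$. The variables $\eta_a,\eta_b$ are independent of $(\sigma,z_\Lambda)$, so
\[
r^{-2}I(z_a;z_b|z_\Lambda)=\E\,g_r(\pi_\Lambda).
\]
Jensen's inequality gives (i). In (ii), the joint law of $(\sigma_a,\sigma_b)$ and $z_\Lambda$ is within $3\theta$ in total variation of the product of its marginals. That is, $\E\|\pi_\Lambda-\pi\|_{\text{TV}}\le3\theta$. Markov's inequality, the uniform continuity of $g_0$ and \eqref{gr} finish the proof.
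\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(a)]
We have $\Pr(z_\Lambda\ne0)\le2Nr\le2\kappa_0$. Apply Lemma~\ref{lem2}(ii) with $\tilde\sigma=(\sigma_a,\sigma_b)$ and $\tilde z=0$. For small $\kappa_0(\delta)$ it gives $\varepsilon_{ab}\le\delta/20$ for all pairs. By \eqref{pairs} and \eqref{W},
\[
r^{-2}\Ie(AB)\ge(\delta/2-8\delta/20)|A||B|>0. \qedhere
\]
\end{proof}

For part (b) we cut out a small random group of neurons. Long-range correlations make this group predictable on its own. At most noise levels, however, it adds little to the predictability of the rest.

\begin{proof}[Proof of Theorem~\ref{th2}(b)]
The hypothesis implies $\delta\le1/16$. Put $\kappa=\delta/6$ and $K=\lceil768/\delta^2\rceil$, and let $1/N\le\gamma\le\kappa$. Assign each neuron to $A$ independently with probability $\nu=\kappa/(N\gamma)<1$, and denote the average over this choice by $\langle\cdot\rangle$. Expression \eqref{Ieff} vanishes if $A$ or $B$ is empty, so $\langle\Ie\rangle<0$ implies $\II<0$.

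We first bound $I(x_A;y_A)$ from below. For $i,j\in A$, consider the outcome in which $a=(i,0)$ and $b=(j,1)$ are the only silent bits of $A$. Then $r^{-2}p$ and $r^{-2}q$ lie below $m_{ab}$ and $m_am_b$ respectively, each by at most $2r|A|$. By \eqref{psi} and $|c_{ij}|\le1/4$,
\[
\psi(p,q)\ge\tfrac12r^2\bigl(c_{ij}^2-r|A|\bigr).
\]
The event $i,j\in A$ has probability at least $\nu^2$. Given this event, the mean of $r|A|$ is at most $r(2+\nu N)\le3\kappa$. Since $\psi\ge0$, summation over $i,j$ yields
\begin{equation}\label{part}
\langle I(x_A;y_A)\rangle\ge\tfrac12(r\nu N)^2(\delta-3\kappa)\ge\kappa^2\delta/16 .
\end{equation}

Next, by the chain rule,
\begin{equation}\label{gain}
I(x;y)-I(x_B;y_B)\le I(x_A;y|x_B)+I(y_A;x|y_B).
\end{equation}
Let $U=(u(t),u(t+\tau))$ and $F(\gamma)=I(U;x)$. By stationarity $F(\gamma)=I(U;y)$ as well. If $X_1,X_2,X_3$ are conditionally independent given $U$, then
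\begin{equation}\label{sub}
I(U;X_1|X_2)-I(U;X_1|X_2,X_3)=I(X_1;X_3|X_2).
\end{equation}
So conditioning on further observed bits can only reduce the information that a given set of bits carries about $U$. Expanding bit by bit, we obtain
\begin{multline}\label{expand}
I(x_A;y|x_B)=I(U;x_A|x_B)-I(U;x_A|x_B,y)\\
\le\sum_{i\in A}\bigl[I(U;x_i|x_{<i})-I(U;x_i|x_{\ne i},y)\bigr].
\end{multline}
Summed over all $i$, the first terms in brackets give $F(\gamma)$.

To treat the second terms, generate copies $x^1,\dots,x^K$ of $x$ from the same $U$ with fresh spikes. Their bitwise product is an observation with spike probability $P^K$. Hence
\begin{equation}\label{copies}
F(K\gamma)\le I(U;x^1,\dots,x^K)\le KF(\gamma).
\end{equation}
For each $k$ we have $I(U;x_i|x_{\ne i},y)=I(U;x_i^k|x_{\ne i},y)\ge I(U;x^k_i|x,y)$. Summing and using \eqref{sub} again,
\begin{align*}
K\sum_iI(U;x_i|x_{\ne i},y)&\ge I(U;x^1,\dots,x^K|x,y)\\
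&\ge F(K\gamma)-2F(\gamma),
\end{align*}
because $I(U;x,y)\le2F(\gamma)$.

Put $f(\gamma)=F(\gamma)/(N\gamma)$. We have $0\le f\le1$, since $I(U;x_i)\le I(U;x_i|\eta_{(i,0)})\le r\ln2$. Averaging \eqref{expand} now gives
\[
\langle I(x_A;y|x_B)\rangle\le\kappa\bigl[f(\gamma)-f(K\gamma)+2/K\bigr].
\]
The same bound holds with $x$ and $y$ exchanged. Together with \eqref{part} and \eqref{gain} this proves
\begin{equation}\label{key}
\langle\Ie\rangle\le2\kappa\bigl[f(\gamma)-f(K\gamma)-\delta^2/384\bigr]
\end{equation}
for $1/N\le\gamma\le\kappa$.

The difference $f(\gamma)-f(K\gamma)$ is nonnegative by \eqref{copies}, and its integral telescopes:
\[
\int_{1/N}^1\bigl[f(\gamma)-f(K\gamma)\bigr]\frac{d\gamma}{\gamma}\le\int_{1/N}^{K/N}f(\gamma)\frac{d\gamma}{\gamma}\le\ln K .
\]
So the difference reaches $\delta^2/384$ on a set of logarithmic length at most $384\delta^{-2}\ln K$. Adding the interval $[\kappa,1]$, we may take $C(\delta)=384\delta^{-2}\ln K+\ln(1/\kappa)$.
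\end{proof}

On a lattice, translation invariance removes the exceptional set at small fixed $\gamma$.

\begin{proof}[Proof of Theorem~\ref{th3}(b)]
Choose $\delta>0$ below the lower limit in \eqref{lro}. We have $F=H(x)-Nmh(r)$, where $m=\E\sigma_a$ and $h$ is the binary entropy. The entropy per site of a translation-invariant field converges along cubes \cite{georgii}. Hence $f$ converges pointwise, as $L\to\infty$, to a function $f_\infty\le1$.

The function $F$ is nondecreasing in $\gamma$, because adding spikes cannot increase the information about $U$. Also, \eqref{copies} holds for every positive integer in place of $K$. So $F(\gamma_0)\le\lceil\gamma_0/\gamma\rceil F(\gamma)$ for all $\gamma_0,\gamma>0$, and
\[
f_\infty(\gamma)\ge f_\infty(\gamma_0)\,\gamma_0/(\gamma_0+\gamma).
\]
It follows that $f_\infty(\gamma)\to\sup f_\infty$ as $\gamma\to0$. Thus $f_\infty(\gamma)-f_\infty(K\gamma)<\delta^2/384$ for every sufficiently small $\gamma$. For such $\gamma$, the right side of \eqref{key} is negative once $L$ is large.
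\end{proof}

For short-ranged bursts we must control \eqref{pairs} when $Nr$ is large. Conditioning on many observed bits could in principle create correlations between distant sites. The next lemma excludes this under strong spiking.

\begin{lemma}\label{lem3}
For short-ranged bursts there are $r_0,C',\alpha'>0$ such that
\[
\E|\Cov(\sigma_a,\sigma_b|z_\Lambda)|\le C'e^{-\alpha'|i-j|}
\]
for all $r\le r_0$, all bits $a,b$ at distinct sites $i,j$, and all finite $\Lambda$ not containing $a,b$.
\end{lemma}

\begin{proof}
The variables $\zeta_v=(\omega_v,\eta_{(v,0)},\eta_{(v,1)})$ are independent. Call a site \emph{marked} if it carries a bit of $\Lambda$ with $\eta=1$. This has probability at most $2r$. The components of $z_\Lambda$ vanish at unmarked sites. At a marked site $v$ they are determined by $\zeta$ on $Q_v$.

Take two replicas $\zeta,\zeta'$ that share the value of $z_\Lambda$ and are conditionally independent given it. Each replica has the original law. With respect to two independent copies, the pair has density $\mathbf 1\{z_\Lambda=z'_\Lambda\}/p(z_\Lambda)$, where $p$ is the law of $z_\Lambda$. Moreover,
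\begin{equation}\label{rep}
2\Cov(\sigma_a,\sigma_b|z_\Lambda)=\E\bigl[(\sigma_a-\sigma'_a)(\sigma_b-\sigma'_b)\,\big|\,z_\Lambda\bigr].
\end{equation}

From each replica collect the balls $Q_v$ of its marked sites, together with its balls $Q_i$ and $Q_j$. This is a finite family. Let $D$ be the union of those balls that are linked to $Q_i$ by a chain of intersecting balls of the family. Each ball of the family is contained in $D$ or disjoint from it.

On the event $j\notin D$, exchange $\zeta_v$ and $\zeta'_v$ for all $v\in D$. Each ball inside $D$ passes to the other replica, with the mark and the values at its center. Each ball outside $D$ is unaffected. So $D$ is unchanged, and the exchange is an involution. For each value of $D$ it permutes coordinates, so it preserves the law of two independent copies. It also preserves a common value of $z_\Lambda$, and hence the law of the replicas. It reverses the sign of $\sigma_a-\sigma_a'$ and keeps $\sigma_b-\sigma_b'$. Therefore this event contributes nothing to \eqref{rep}, and
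\[
\E|\Cov(\sigma_a,\sigma_b|z_\Lambda)|\le\Pr(j\in D).
\]

Let $n=|i-j|$. Except with probability at most $4C_0e^{-\alpha n/4}$, the four balls at $i$ and $j$ have radii at most $n/4$. In that case $j\in D$ requires a chain of marked balls joining $Q(i,n/4)$ to $Q(j,n/4)$. Take a shortest such chain, with radii $n_1,\dots,n_k$. Then $\sum_ln_l\ge n/4$, and non-consecutive balls are disjoint.

Fix the centers, radii and replicas of a possible chain with these properties. Divide its balls into four classes by replica and by the parity of $l$. Within one class, the events ``the center is marked and its radius is $n_l$'' depend on disjoint parts of one replica, so they are independent. The probability of the chain is at most that of any one class, hence at most the geometric mean of the four. By \eqref{tail}, this is at most
\[
\prod_l(2rC_0e^{-\alpha n_l})^{1/4}\le e^{-\alpha n/32}\prod_l(2rC_0)^{1/4}e^{-\alpha n_l/8}.
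\]
The first center is within $n/4+n_1$ of $i$, and consecutive centers are within $n_l+n_{l+1}$ of each other. For given radii there are thus at most $(n+1)^d\prod_l(2n_l+1)^{2d}$ choices of centers, and $2^k$ choices of replicas. The total probability of all chains is at most $(n+1)^de^{-\alpha n/32}\sum_{k\ge1}\vartheta^k$, where
\[
\vartheta=2(2rC_0)^{1/4}\sum_{s\ge0}(2s+1)^{2d}e^{-\alpha s/8}.
\]
Choosing $r_0$ so that $\vartheta\le1/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}(a)]
Constants below depend only on the burst process and $\tau$, and $\asymp$ means equality up to such constant factors. By Lemmas~\ref{lem2}(i) and \ref{lem3}, both $w_{ab}$ and $\varepsilon_{ab}$ are at most $Ce^{-\alpha'|i-j|/2}$ for small $r$.

We claim also that $\sup_{a,b}\varepsilon_{ab}\to0$ as $r\to0$. Fix an integer $M$ and put $G=Q(i,M)\cup Q(j,M)$. Let $\tilde\sigma=(\sigma_a,\sigma_b)$ if $R_i,R_j\le M$, and $\tilde\sigma=(0,0)$ otherwise. Obtain $\tilde z$ from $z_\Lambda$ by setting to zero the components at all sites $v$ with $Q_v\cap G\ne\emptyset$. Then $\tilde\sigma$ is a function of $\omega$ on $G$, while $\tilde z$ is a function of $\eta$ and of $\omega$ off $G$. So they are independent. They differ from the original variables with probability at most
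\[
2C_0e^{-\alpha M}+4r(2M+1)^d\sum_vC_0e^{-\alpha|v|}.
\]
Taking $M$ large and then $r$ small, we obtain the claim from Lemma~\ref{lem2}(ii).

Let $\partial$ be the number of lattice bonds between $A$ and $B$. For each vector $v$, at most $|v|\partial$ pairs $(i,j)\in A\times B$ have $j-i=v$. Indeed, join each such pair by a translate of one fixed shortest path. This path stays in the cube and uses a bond between $A$ and $B$, and each bond lies on at most $|v|$ translates.

Let $\varepsilon(v)$ be the supremum of $\varepsilon_{ab}$ at displacement $v$. The right side of \eqref{pairs} is then at most $8\partial\sum_{v\ne0}|v|\varepsilon(v)$, and the last sum tends to zero by dominated convergence. The same count gives $W\le C\partial$. By \eqref{W} and $c(e)\ne0$, every bond between $A$ and $B$ contributes at least a positive constant to $W$. Therefore
\begin{equation}\label{allcuts}
\Ie(AB)=(1+o(1))\,r^2\,W(AB)\asymp r^2\partial
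\end{equation}
as $r\to0$, uniformly in $L$ and in the bipartition.

It remains to locate the minimum information bipartition. Label the parts so that $|A|\le|B|$. For any set $S$ of neurons and $r\le1/2$,
\[
|S|\,mh(r)=H(x_S|u(t))\le H(x_S)\le|S|\,h(r).
\]
So the ratio \eqref{norm} is $\asymp r^2\partial/(h(r)|A|)$. A flat cut through the middle of the cube has $\partial/|A|\le3/L$. Every minimizer therefore satisfies
\[
\partial\le C|A|/L\le CL^{d-1}.
\]
The edge-isoperimetric inequality for the grid \cite{bl} implies $\partial\ge|A|^{1-1/d}$ whenever $|A|\le L^d/2$. For a minimizer this forces $|A|\ge(L/C)^d$, and hence $\partial\ge(L/C)^{d-1}$. Now \eqref{area} follows from \eqref{allcuts}.
\end{proof}

As an application, we take a stochastic counterpart of the architecture in \cite{source}, where astrocytes form a lattice with nearest-neighbor coupling and each controls one neuron. Let the astrocytes be two-state cells, with $2u_i-1$ the spins of the ferromagnetic Ising model on $\mathbb{Z}^d$, $d\ge2$, at zero field and inverse temperature $\beta$. The cells are updated at unit rate by the heat-bath rule. We take the symmetric stationary state $(\mu^++\mu^-)/2$, where $\mu^\pm$ are the plus and minus states. These coincide below the critical coupling $\beta_c$.

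\begin{corollary}
For each $\tau>0$ and each positive $\beta\ne\beta_c$ there is $P_0<1$ such that the following holds for $P\in(P_0,1)$. If $\beta<\beta_c$, then $\II$ is positive and obeys \eqref{area} for all $L\ge2$. If $\beta>\beta_c$, then $\II$ is negative for all sufficiently large $L$.
\end{corollary}

\begin{proof}
We use three standard facts \cite{liggett}. The states $\mu^\pm$ are stationary. Increasing functions are nonnegatively correlated under each of them (the FKG inequality). Finally, once the update times and the uniform variables used in the updates are fixed, $u(t+\tau)$ is an increasing function of $u(t)$.

These update data are independent of $u(t)$, and site $j$ is not updated with probability $e^{-\tau}$. Conditioning on the update data, we find that in each of the states $\mu^\pm$
\begin{equation}\label{fkg}
\Cov(u_i(t),u_j(t+\tau))\ge e^{-\tau}\Cov(u_i(t),u_j(t))\ge0 .
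\end{equation}

For $\beta>\beta_c$ the two states have magnetizations $\pm m_*\ne0$. In their mixture $c_{ij}\ge m_*^2/4$, and Theorem~\ref{th3}(b) applies.

For $\beta<\beta_c$, neighboring spins have correlation at least $\tanh\beta$ by Griffiths' inequality, so \eqref{fkg} gives $c(e)>0$. The Ising measure at any $\beta<\beta_c$ is a finitary factor of an i.i.d.\ field with exponential tails (\cite{vdbs}; see also Corollary~1.5 of \cite{spinka}). Append to $\omega_v$ the update data of site $v$ in $[t,t+\tau]$. Traced backward in time, the dependence of $u_v(t+\tau)$ reaches distance $n$ only if $n$ sites along some path from $v$ are updated in the appropriate order. This has probability at most $(2d\tau)^n/n!$. Thus, for the two-time field,
\[
\Pr(R_v>2n)\le(2d\tau)^n/n!+(2n+1)^dC_0e^{-\alpha n},
\]
where $C_0$ and $\alpha$ are the constants for $u(t)$ alone. The bursts are therefore short-ranged, and Theorem~\ref{th3}(a) applies.
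\end{proof}

\section{Discussion}

The two effects found in \cite{source} have different origins. Positivity under strong spiking is a property of the measure \eqref{Ieff} itself. By Theorem~\ref{th1}, no burst process on finitely many neurons keeps $\II$ negative as $P\to1$. The limit on size comes from long-range correlation. On a lattice it appears under condition \eqref{lro}, however weak the ordered component is. It is absent for the short-ranged patterns of Theorem~\ref{th3}(a). For these, a planar ensemble has $\II\asymp(1-P)^2\sqrt N$, whereas with system-wide bursts $\II$ never exceeds one bit \cite{followup}.

The results also bear on how the sign of $\II$ should be read. Let the burst pattern be a sample of the Ising model with $0<\beta<\beta_c$ that never changes in time. Without spikes, $\Ie(AB)=-I(u_A;u_B)<0$ for every bipartition. With strong spiking, Theorem~\ref{th3}(a) gives a positive $\II$ that grows without bound with $L$, although the added spikes carry no signal between neurons. A positive value is therefore not by itself evidence of ongoing information exchange.

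The results have several limitations. They concern strong, independent spiking that does not feed back on the bursts. We have not estimated $P_0$ numerically, and we do not claim that the sign changes only once as $P$ varies. The two lattice classes are not exhaustive, and the Corollary covers neither $\beta=\beta_c$ nor a single ordered phase. Whether the biophysical calcium lattice of \cite{source} belongs to either class also remains open. Condition \eqref{lro} involves only pairwise lagged covariances, so it can be examined in simulations far larger than those in which $\II$ can be computed directly.

\end{document}
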